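# Tight Oracle Complexity of Horizon-Free Reinforcement Learning with Optimal Value Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

UCRL-WVTR (Huang et al., 2023) achieves horizon-free, instance-dependent regret with a regression oracle. Its bound measures a model class against *all* bounded value functions, whereas the earlier and intractable UCRL-VTR measures it only against *optimal* value functions. We determine the cost of restoring the smaller measure. There are convex linear mixture classes with horizon four and optimal-value dimension $\tilde O(n)$ on which every learner with $e^{o(n)}$ oracle calls suffers regret linear in the *full* dimension, which can be exponential in $n$. This holds even when the optimal value function has zero variance. For explicit classes, where regression and planning take polynomial time, no polynomial-time learner attains the smaller measure unless $\mathsf{NP}=\mathsf{RP}$. Conversely, the horizon-free, instance-dependent bound does hold with the smaller measure, and $e^{\tilde O(n)}$ regression calls attain it.

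## 1 Introduction

A model-based learner need not predict everything about the next state. Value-targeted regression (VTR), introduced by Ayoub et al. (2020), scores a model only by how well it predicts next-state values. Their regret bound depends on the complexity of the maps $(s,a,V)\mapsto[PV](s,a)$, where $V$ ranges over the optimal value functions of models in the class. Features of the dynamics that no such $V$ can see cost nothing. Their algorithm, however, maximizes the optimal value over a confidence set, which is intractable in general.

Huang et al. (2023) replace that step with point-wise bonuses computed by a regression oracle. Their algorithm UCRL-WVTR has regret

$$\tilde O\Big(\sqrt{\dim_{\mathcal F}\log\mathcal N_{\mathcal F}\cdot\mathcal Q^*}+\dim_{\mathcal F}\log\mathcal N_{\mathcal F}\Big),\tag{1}$$

where $\mathcal Q^*$ is a variance-type quantity. The value functions produced by the bonuses need not be optimal for any model, and the class $\mathcal F$ lets $V$ range over all of $[0,1]^{\mathcal S}$. Hence (1) charges for every uncertain feature of the dynamics, relevant or not. Let $\mathcal F^\star$ be the restriction of $\mathcal F$ to optimal value functions and their dyadic powers. We ask:

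> *Can $\mathcal F$ be replaced by $\mathcal F^\star$ in (1), and at what computational cost?*

The replacement is possible, and its cost is exponential. Our contributions are as follows.

- **An unconditional lower bound.** For $4\le A\le e^{n/32}$, we construct convex classes with $\dim_{\mathcal F^\star},\log\mathcal N_{\mathcal F^\star}=\tilde O(n)$ on which any learner making at most $e^{n/32}/16$ oracle calls has regret $\Omega(\min\{K,A\})$, although $\mathcal Q^*=0$. The oracle may solve any quasi-convex problem over the class, and computation between calls is free. Consequently, the factor $\dim_{\mathcal F}$ in the additive term of (1) is optimal for oracle-efficient learners, even when $\mathcal F^\star$ has polylogarithmic complexity.
- **Hardness for explicit classes.** The gap persists when the class is given in full and regression has a closed form. Regret $\mathrm{poly}(n)K^{1-c}$ is then impossible in polynomial time unless $\mathsf{NP}=\mathsf{RP}$, and in time $2^{o(n)}$ under the randomized exponential time hypothesis. In particular, no efficient algorithm matches the guarantee of Ayoub et al.
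- **A matching upper bound.** For every model class on finite state and action spaces, the analogue of (1) for $\mathcal F^\star$ is attained with $|\mathcal S||\mathcal A|\exp(\tilde O(\dim_{\mathcal F^\star}+\log\mathcal N_{\mathcal F^\star}))$ regression calls.

**Road Map.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. Complete proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $e_a$ for a standard basis vector. Logarithms are natural unless marked. $\tilde O$ hides factors polylogarithmic in $K$, $H$, $1/\delta$ and the inverse scales at which dimensions and covering numbers are taken.

## 2 Related Work

**Horizon-Free and Instance-Dependent Regret.** For linear mixture MDPs, high-order moment estimation gives horizon-free regret (Zhang et al., 2021; Zhou and Gu, 2022), and Zhao et al. (2023) obtain bounds in terms of the variance of $V^*$. For general classes, Huang et al. (2023) prove (1), and Wang et al. (2024) prove second-order bounds for optimistic maximum likelihood. All of these measure the complexity of the whole transition kernel. The statistical part of our upper bound adapts their weighting, truncation and variance arguments.

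**Hardness of Optimistic Planning.** Optimization over non-rectangular sets of kernels is NP-hard (Wiesemann et al., 2013), and so is the optimistic step of OLIVE in tabular MDPs (Dann et al., 2018). R. Huang et al. (2026) implement constrained planning in low-rank MDPs by enumerating a cover, with exponentially many supervised learning calls. These results concern particular subroutines. They do not exclude a different algorithm with the same regret, and Ayoub et al. (2020) expected randomized or approximate planning to work in many cases.

**Computational–Statistical Gaps in RL.** The closest results that apply to all algorithms are the hardness of RL with linear optimal values (Kane et al., 2022, 2023), the separations between regression and exploration (Golowich et al., 2024; Rohatgi and Foster, 2025), and the hardness of bandit learning with easy ERM (Brukhim et al., 2025). Their instances have exponentially many states or actions. Ours can be written out as tables of polynomial size, so the learner may inspect every state and plan exactly in any model. Oracle lower bounds for online learning were proved by Hazan and Koren (2016).

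We borrow four devices. Hiding a vertex of a convex body from an oracle is classical (Bárány and Füredi, 1987). Clause-checking MDPs go back to Papadimitriou and Tsitsiklis (1987). Simulating a learner on a null instance appears in Kane et al. (2022) and Brukhim et al. (2025). Pruning a list of partial assignments follows Mahaney (1982).

## 3 Preliminaries

**MDPs with General Function Approximation.** We consider episodic MDPs with finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$, and an unknown time-homogeneous kernel $\mathbb P$ in a class $\mathcal P$. Rewards are known and nonnegative, and they sum to at most $1$ along every trajectory of every model. Let $V_h^P$ be the optimal value function of $P$, with $V^P_{H+1}=0$, and let $V_h^*=V_h^{\mathbb P}$. Write $\mathbb V_PV=PV^2-(PV)^2$ and $\mathbb V=\mathbb V_{\mathbb P}$.

In episode $k$, the learner sees $s_1^k$ and picks a deterministic policy $\pi^k$, possibly at random. Define

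$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*-V_1^{\pi^k}\big](s_1^k),\qquad Q_m=\sum_{k=1}^K\sum_{h=1}^H\big[\mathbb V(V^*_{h+1})^{2^m}\big](s_h^k,a_h^k),$$

and $\mathcal Q=\min\{Q_0,\sum_kV_1^*(s_1^k)\}$. The quantity $\mathcal Q^*$ in (1) has a maximum of $Q_m$ over $m$ in place of $Q_0$, so $\mathcal Q\le\mathcal Q^*$.

Let $f_P(s,a,V)=[PV](s,a)$. The class $\mathcal F$ consists of the functions $f_P$, $P\in\mathcal P$, on $\mathcal S\times\mathcal A\times[0,1]^{\mathcal S}$. The class $\mathcal F^\star$ is its restriction to $\mathcal X^\star=\mathcal S\times\mathcal A\times\mathcal V^\star$, where

$$\mathcal V^\star=\big\{(V_h^P)^{2^m}:P\in\mathcal P,\ h\in[H+1],\ m\ge0\big\}.$$

Ayoub et al. (2020) use only $m=0$. Including the powers makes our lower bounds stronger, since they then also cover high-order moment estimation.

**Generalized Eluder Dimension.** Following Agarwal et al. (2023) and Huang et al. (2023), who extend Russo and Van Roy (2013), for a class $\mathcal G$, points $x_t$ and weights $\sigma_t$, put

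$$D_t^2=\sup_{f,f'\in\mathcal G}\frac{(f-f')(x_t)^2}{1+\sum_{u<t}(f-f')(x_u)^2/\sigma_u^2},\qquad \dim_{\mathcal G}(\sigma,T)=\sup_{x_t,\ \sigma_t\ge\sigma}\ \sum_{t=1}^T\min\Big\{1,\frac{D_t^2}{\sigma_t^2}\Big\}.$$

Their regularizer $\lambda$ only rescales $\sigma$, so we fix it at $1$. We write $\mathcal N_{\mathcal G}(\epsilon)$ for the sup-norm covering number.

**Oracles.** The *regression oracle* takes weighted examples and returns a model in $\mathcal P$ that minimizes the weighted square loss of $f_P$. Our upper bound uses only this oracle. Our lower bound allows a stronger one.

**Definition 3.1 (Convex oracle).** Let $\mathcal P=\{P_\theta:\theta\in\Theta\}$, where $\theta\mapsto P_\theta$ is a known affine map and $\Theta\subset\mathbb R^p$ is compact and convex. Given a lower semicontinuous quasi-convex function $\Phi:\mathbb R^{2p}\to\mathbb R\cup\{+\infty\}$, the *convex oracle* returns the minimizer of $\Phi$ over $\Theta\times\Theta$ that has least Euclidean norm.

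One call performs weighted regression over $\mathcal F$ or $\mathcal F-\mathcal F$, maximum likelihood estimation, or a membership test. One call also computes the uncertainty $D_t$ exactly. Indeed, with $g=f_{P_\theta}-f_{P_{\theta'}}$, the function $-\max\{g(x_t),0\}/(1+\sum_{u<t}g(x_u)^2/\sigma_u^2)^{1/2}$ is quasi-convex in $(\theta,\theta')$. Thus UCRL-WVTR needs only $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,K)$ calls.

## 4 Main Results

### 4.1 Hard Instances

Both lower bounds use one construction, which we call a *gated MDP*. It is specified by a horizon $H\ge4$, a gap $\gamma\in(0,1/2]$, and CNF formulas $\varphi_1,\dots,\varphi_A$ in variables $z_1,\dots,z_n$. Here $A\ge3$ and each clause has at most three literals. The unknown parameter is $\theta=(\tau,y)\in[0,1]^A\times[-1,1]^n$. For literals, put $p_{z_i}(y)=(1+y_i)/2$ and $p_{\neg z_i}(y)=(1-y_i)/2$.

The action set is $[A]$, and every episode starts at $s_0$. There is one *room* $c_a$ for each formula and one state for each clause. Action $a$ at $s_0$ is called *door* $a$.

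| State | Action | Reward | Next state |
|---|---|---|---|
| $s_0$ | $a$ | $0$ | $c_a$ with probability $\tau_a$, otherwise $\mathsf{safe}$ |
| $c_a$ | $1$ | $0$ | a uniformly random clause of $\varphi_a$ |
| $c_a$ | any other | $1-\gamma$ | $\mathsf{end}$ |
| clause $C$ | names a literal $\ell\in C$ | $0$ | $\mathsf{win}$ with probability $p_\ell(y)$, otherwise $\mathsf{end}$ |
| $\mathsf{safe}$ | any | $1-\gamma$ | $\mathsf{end}$ |
| $\mathsf{win}$ | any | $1$ | $\mathsf{end}$ |
| $\mathsf{end}$ | any | $0$ | $\mathsf{end}$ |

At a clause, every literal is named by some action. The kernel $P_\theta$ is affine in $\theta$, so this is a linear mixture MDP of dimension $A+n+1$. Define

$$\mathrm{val}_a(y)=\frac1{|\varphi_a|}\sum_{C\in\varphi_a}\max_{\ell\in C}p_\ell(y).$$

This function is convex. On $\{\pm1\}^n$ it equals the fraction of satisfied clauses. A set $Y\subset[-1,1]^n$ is *admissible* if $\sup_Y\mathrm{val}_a\le1-\gamma$ for all $a$ with at most one exception. Let $\mathcal P(Y)=\{P_\theta:\theta\in[0,1]^A\times Y\}$.

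**Proposition 4.1.**

(i) If $Y$ is admissible, then $\mathcal P(Y)$ satisfies
$$\dim_{\mathcal F^\star}(\sigma,T)\le2(n+1)\log(1+4T/\sigma^2),\qquad\log\mathcal N_{\mathcal F^\star}(\epsilon)\le(n+1)\log(1+2/\epsilon).$$
For every $Y$, the same bounds hold for $\mathcal F$ with $A+n$ in place of $n+1$.

(ii) Suppose $y^*$ is $\pm1$-valued on the variables of $\varphi_{a^*}$ and satisfies that formula. In the model $(e_{a^*},y^*)$, every run has $Q_m=0$ for all $m$. An episode that does not use door $a^*$ has regret $\gamma$ and produces the same trajectory as in a model with $\tau=0$.

*Proof.* See Appendix A. ∎

### 4.2 Oracle Complexity

In the next theorem, the learner knows the gated MDP and the family of sets, but not which set defines the class. Its computation between calls is unlimited.

**Theorem 4.2 (Oracle lower bound).** Let $n$ be a multiple of $4$, let $4\le A\le e^{n/32}$, and let $H\ge4$. There is a gated MDP with at most $A+n+4$ states, and a finite family of compact convex admissible sets, with the following property. For every $K$ and every learner making at most $e^{n/32}/16$ calls to the convex oracle, there are a set $Y$ in the family and a model $(e_{a^*},y^*)$ in $\mathcal P(Y)$ such that $\mathcal Q^*=0$ and

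$$\Pr\Big(\mathrm{Regret}(K)\ge\tfrac14\min\{K,\lfloor A/4\rfloor\}\Big)\ge\tfrac12.$$

*Proof.* See Appendix B. ∎

With $\mathcal F^\star$ in place of $\mathcal F$, the bound (1) would be $\tilde O(n^2)$ on these instances, whatever the value of $A$. The bound with $\mathcal F$, by contrast, is essentially attained.

**Corollary 4.3 (Tightness of the additive term).** Let $A$ be large and $K\ge A$. There is a family of classes with $\dim_{\mathcal F}=\tilde O(A)$ and $\log\mathcal N_{\mathcal F},\dim_{\mathcal F^\star}=\tilde O(1)$, each equipped with exact regression oracles for $\mathcal F$ and $\mathcal F-\mathcal F$, such that the following holds. Every learner making at most $A^{\log A}$ calls has regret $\Omega(A)$ with probability at least $1/2$ in some model for which (1) is $\tilde O(A)$.

*Proof.* Take $n=4\lceil16\log^2A\rceil$ in Theorem 4.2 and restrict $\tau$ to $\{e_1,\dots,e_A\}$. This keeps the hard models and gives $\log\mathcal N_{\mathcal F}(\epsilon)\le\log A+n\log(1+2/\epsilon)$. A regression call for the restricted class is answered by $A^2$ convex calls, one for each value of $(\tau,\tau')$. Finally, $A^2\cdot A^{\log A}\le e^{n/32}/16$ for large $A$. ∎

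**Remark.** Many actions are not needed. Replace $s_0$ by a known binary tree with one door at each of $A$ leaves, and take $H\ge\lceil\log_2A\rceil+4$. The proof of Theorem 4.2 is unchanged and now uses two actions. For $A\ge n$, the lower bound becomes $\Omega(\min\{K,|\mathcal S||\mathcal A|\})$.

### 4.3 Computational Complexity

Theorem 4.2 hides the class behind an oracle. We now take $Y=[-1,1]^n$, so that the class is an explicit box. Each transition depends on at most one coordinate of $\theta$. Weighted regression therefore splits into scalar least-squares problems on intervals, and planning in any model is ordinary dynamic programming.

**Theorem 4.4 (Hardness for explicit classes).** Fix $C,c>0$. Suppose a randomized learner is given $K$ and a gated MDP with $H=4$ for which $[-1,1]^n$ is admissible. Suppose that, in every model of $\mathcal P([-1,1]^n)$, it satisfies

$$\Pr\big(\mathrm{Regret}(K)\le n^CK^{1-c}\big)\ge\tfrac12.$$

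If its running time is polynomial in $K$ and the size of the MDP, then $\mathsf{NP}=\mathsf{RP}$. If its running time is $2^{o(n)}$ times such a polynomial, then the randomized exponential time hypothesis fails.

*Proof.* See Appendix C. ∎

On these classes $\mathcal F^\star$ is affine in $n+1$ parameters, so UCRL-VTR has regret $\tilde O(n\sqrt K)$ (Ayoub et al., 2020, Theorem 1). Hence its optimistic planning step cannot be replaced by any efficient procedure without losing the guarantee.

### 4.4 Regret Bound

We now show that exponentially many calls suffice for an arbitrary class, convex or not. Let $T=KH\ge2$ and $M=\lceil\log_2T\rceil$, and set

$$d=1+\dim_{\mathcal F^\star}\Big(\frac1{60T},T\Big),\qquad N=\mathcal N_{\mathcal F^\star}\Big(\frac1{120T^3}\Big),\qquad\varepsilon=\frac1{6T}.$$

These scales are polynomially finer than those used for (1). For $\mathcal M\subset\mathcal P$, let $\mathcal V(\mathcal M)$ be the set of functions $(V_h^P)^{2^m}$ with $P\in\mathcal M$, $h\in[H+1]$ and $0\le m\le M$.

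**Lemma 4.5 (Model extraction).** With $|\mathcal S||\mathcal A|N^2T^{O(d)}$ regression calls, one can either certify that $d\ge K$ or find $\mathcal M\subset\mathcal P$ with $|\mathcal M|\le N$ and the following property. Every $P\in\mathcal P$ has some $P^\circ\in\mathcal M$ with $\|PV-P^\circ V\|_\infty\le\varepsilon$ for all $V\in\mathcal V(\mathcal M)$.

*Proof.* See Appendix D. ∎

**Algorithm 1.** Index the steps $t=(k,h)$ consecutively, and write $(s_t,a_t,s_t')$ for the transition at step $t$.

1. Compute $\mathcal M$ by Lemma 4.5. If $d\ge K$ is certified, play arbitrarily. Otherwise set $\mathcal B_1=\mathcal M$ and $\iota=\log((|\mathcal M|M+9)/\delta)$.
2. At the start of episode $k$, choose $P_k\in\mathcal B_{(k,1)}$ maximizing $V_1^P(s_1^k)$. Let $\pi^k$ be optimal for $P_k$.
3. At step $t=(k,h)$, put $W_t=V_{h+1}^{P_k}$. For $0\le m\le M$, let
$$x_{t,m}=(s_t,a_t,W_t^{2^m}),\qquad b_{t,m}=\max_{P,P'\in\mathcal B_t}(f_P-f_{P'})(x_{t,m}).$$
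For $m<M$, let
$$\sigma_{t,m}^2=\max_{P\in\mathcal B_t}\big[\mathbb V_PW_t^{2^m}\big](s_t,a_t)+b_{t,m}+3\varepsilon.$$
4. After observing $s_t'$, let $L_{t,m}(P)=\sum_{u\le t}\big(f_P(x_{u,m})-W_u^{2^m}(s_u')\big)^2/\sigma_{u,m}^2$ and
$$\mathcal B_{t+1}=\Big\{P\in\mathcal B_t:L_{t,m}(P)\le\min_{P'\in\mathcal B_t}L_{t,m}(P')+9\iota\ \text{ for all }m<M\Big\}.$$
If this set is empty, put $\mathcal B_{t+1}=\mathcal B_t$.

**Theorem 4.6 (Regret).** Algorithm 1 makes $|\mathcal S||\mathcal A|N^2T^{O(d)}$ regression calls. With probability at least $1-\delta$,

$$\mathrm{Regret}(K)=O\Big(\sqrt{d\,\bar\iota\,\mathcal Q}+d\,\bar\iota\Big),\qquad\bar\iota=\log\frac{NM+9}{\delta}.$$

*Proof.* See Appendix E. ∎

**Tightness of the Exponent.** In Theorem 4.2, take $H=4$ and $A=4K$, with $K$ a large fixed power of $n$. The MDP then has size $\mathrm{poly}(n)$. Algorithm 1 achieves regret $\tilde O(n\sqrt{\mathcal Q}+n^2)$ with $e^{\tilde O(n)}$ calls. Every learner with at most $e^{n/32}/16$ calls has regret at least $K/4$, with probability at least $1/2$, on some instance. The oracle complexity of the improved bound is therefore $\exp(\tilde\Theta(n))$.

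### 4.5 Proof Sketch

**Invisible Doors.** If no $y\in Y$ makes room $c_a$ better than stopping, then every optimal value function agrees at $c_a$ and $\mathsf{safe}$. The parameter $\tau_a$ is then invisible to $\mathcal F^\star$, although $\mathcal F$ sees it. A learner that can identify the exceptional room thus needs only one door.

**Hiding the Exceptional Room.** Identifying that room means maximizing the convex function $\mathrm{val}_a$ over $Y$. This is NP-hard for the cube, and it takes exponentially many calls when $Y$ has one hidden vertex. Interaction does not help, because the learner observes nothing about $y$ until it finds the open door.

**Extracting a Finite Class.** For the upper bound, we repeatedly branch on the value of a prediction that the previous branches leave undetermined. The Eluder dimension bounds the depth of this tree, and its leaves form a cover on which optimism can be carried out by enumeration.

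## 5 Conclusion

The bound of Huang et al. (2023) remains true when only optimal value functions and their powers are tested. Attaining that improvement requires a number of oracle calls exponential in the improved dimension, and it is NP-hard for explicit linear mixture MDPs. Our lower bounds concern the additive term of (1) and horizons $H\ge4$. They do not address the leading term for very large $K$, or the case $H=3$.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Jin, Zhang (2023). VO$Q$L: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- Ayoub, Jia, Szepesvári, Wang, Yang (2020). Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107.
- Bárány, Füredi (1987). Computing the volume is difficult. Discrete Comput. Geom.
- Brukhim, Pacchiano, Dudík, Schapire (2025). On the hardness of bandit learning. arXiv:2506.14746.
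- Calabro, Impagliazzo, Kabanets, Paturi (2008). The complexity of Unique $k$-SAT: An isolation lemma for $k$-CNFs. JCSS.
- Dann, Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2018). On oracle-efficient PAC RL with rich observations. NeurIPS.
- Golowich, Moitra, Rohatgi (2024). Exploration is harder than prediction. arXiv:2404.03774.
- Hazan, Koren (2016). The computational power of optimization in online learning. STOC.
- Huang, Zhong, Wang, Yang (2023). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. arXiv:2312.04464.
- R. Huang, Li, Liang, Yang (2026). Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242.
- Kane, Liu, Lovett, Mahajan (2022). Computational-statistical gaps in reinforcement learning. arXiv:2202.05444.
- Kane, Liu, Lovett, Mahajan, Szepesvári, Weisz (2023). Exponential hardness of reinforcement learning with linear function approximation. arXiv:2302.12940.
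- Mahaney (1982). Sparse complete sets for NP. JCSS.
- Papadimitriou, Tsitsiklis (1987). The complexity of Markov decision processes. Math. Oper. Res.
- Rockafellar (1970). *Convex Analysis.* Princeton.
- Rohatgi, Foster (2025). Necessary and sufficient oracles. arXiv:2502.08632.
- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Valiant, Vazirani (1986). NP is as easy as detecting unique solutions. Theoret. Comput. Sci.
- Wang, Zhou, Lui, Sun (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Wiesemann, Kuhn, Rustem (2013). Robust Markov decision processes. Math. Oper. Res.
- Zhang, Yang, Ji, Du (2021). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. arXiv:2101.12745.
- Zhao, He, Zhou, Zhang, Gu (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning. arXiv:2302.10371.
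- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.

## A Proof of Proposition 4.1

**Part (i).** In the model $(\tau,y)$, we have $V_h(\mathsf{safe})=1-\gamma$ for $h\le H$. Moreover,

$$V_h(c_a)=\max\{1-\gamma,\mathrm{val}_a(y)\}\quad(h\le H-2),\qquad V_{H-1}(c_a)=V_H(c_a)=1-\gamma.$$

Let $a^*$ be the exceptional index, chosen arbitrarily if there is none. Then $V(c_a)=V(\mathsf{safe})$ for every $a\ne a^*$ and every $V\in\mathcal V^\star$.

Only two kinds of predictions depend on $\theta$. At $(s_0,a)$, the prediction is $V(\mathsf{safe})+\tau_a(V(c_a)-V(\mathsf{safe}))$. At a clause, it is $V(\mathsf{end})+p_\ell(y)(V(\mathsf{win})-V(\mathsf{end}))$. Put $p=n+1$ and $\vartheta=(\tau_{a^*},y)\in[-1,1]^p$. On $\mathcal X^\star$ we therefore have

$$(f_{P_\theta}-f_{P_{\theta'}})(x)=\langle\psi(x),\vartheta-\vartheta'\rangle,\qquad\|\psi(x)\|_1\le1.$$

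A subset of $[-1,1]^p$ that is $\epsilon$-separated in sup-norm has at most $(1+2/\epsilon)^p$ points. This gives the covering bound.

Since $\|\vartheta-\vartheta'\|_2^2\le4p$, Cauchy–Schwarz gives $D_t^2\le\psi(x_t)^\top\Sigma_{t-1}^{-1}\psi(x_t)$, where $\Sigma_t=I/(4p)+\sum_{u\le t}\psi(x_u)\psi(x_u)^\top/\sigma_u^2$. Lemma F.1, applied to the vectors $\psi(x_t)/\sigma_t$, gives the dimension bound. For $\mathcal F$, repeat the argument with all $A+n$ coordinates.

**Part (ii).** Door $a^*$ leads surely to $c_{a^*}$, whose value is $1$. Every other door leads surely to $\mathsf{safe}$, as it does when $\tau=0$. This proves the last claim. The only reachable random transition is from $c_{a^*}$, at step $2$, to a clause of $\varphi_{a^*}$. Each such clause has $V_3^*=1$. Hence $Q_m=0$. ∎

## B Proof of Theorem 4.2

**The Family.** Put $w=n/4$ and identify $[n]$ with $[w]\times[4]$. By Hoeffding's inequality, at most a fraction $e^{-w/8}$ of the words in $[4]^w$ agree with a given word in more than $w/2$ positions. Since $A\le e^{w/8}$, we can greedily choose $A$ words with pairwise agreement at most $w/2$. Their graphs are sets $E_1,\dots,E_A\subset[n]$ of size $w$, with $|E_a\cap E_{a'}|\le w/2$ for $a\neq a'$.

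Let $\gamma=1/4$ and $\varphi_a=\bigwedge_{i\in E_a}(z_i\vee\neg z_i)$. Then

$$\mathrm{val}_a(y)=\frac12+\frac1{2w}\sum_{i\in E_a}|y_i|.$$

Draw $a^*$ uniformly from $[A]$. Let $y^*$ have independent uniform signs on $E_{a^*}$ and zeros elsewhere. Define

$$Y_0=\{y:\|y\|_\infty\le1,\ \|y\|_2\le\sqrt w/2\},\qquad Y=\mathrm{conv}(Y_0\cup\{y^*\}).$$

By Cauchy–Schwarz, $\mathrm{val}_a\le3/4$ on $Y_0$ for every $a$. By the intersection bound, $\mathrm{val}_a(y^*)\le3/4$ for $a\ne a^*$. Convexity of $\mathrm{val}_a$ shows that $Y$ is admissible. Proposition 4.1(ii) applies to $(a^*,y^*)$.

Write $\Theta_0=[0,1]^A\times Y_0$, $\Theta=[0,1]^A\times Y$ and $\eta=e^{-w/8}=e^{-n/32}$. The probabilities in the next three lemmas are over $(a^*,y^*)$.

**Lemma B.1.** For every fixed $v\in\mathbb R^n$, we have $\Pr(\langle v,y^*\rangle>\max_{y\in Y_0}\langle v,y\rangle)\le\eta$.

*Proof.* The set $Y_0$ is the intersection of two convex bodies with a common interior point. Its support function is therefore the infimal convolution of theirs, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). So there is a decomposition $v=v'+v''$ with

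$$\max_{y\in Y_0}\langle v,y\rangle=\|v'\|_1+\tfrac{\sqrt w}2\|v''\|_2.$$

We always have $\langle v',y^*\rangle\le\|v'\|_1$. Given $a^*$, Hoeffding's inequality shows that $\langle v'',y^*\rangle>\frac{\sqrt w}2\|v''\|_2$ has probability at most $e^{-w/8}$. ∎

**Lemma B.2.** If a fixed convex set $Z$ is disjoint from $\Theta_0^2$, then $\Pr(Z\cap\Theta^2\ne\emptyset)\le2\eta$.

*Proof.* The pair $(a^*,y^*)$ takes finitely many values. For each value with $Z\cap\Theta^2\ne\emptyset$, choose one point of the intersection. We may assume there is such a value. Let $Z'\subset Z$ be the convex hull of the chosen points.

The sets $Z'$ and $\Theta_0^2$ are compact, convex and disjoint. Hence some linear functional $\Lambda$ satisfies $\max_{\Theta_0^2}\Lambda<\min_{Z'}\Lambda$. Apply Lemma B.1 to the two $y$-blocks of $\Lambda$. With probability at least $1-2\eta$, the functional has the same maximum on $\Theta^2$ as on $\Theta_0^2$. In that case $\Theta^2$ misses $Z'$, and by the choice of $Z'$ it misses $Z$. ∎

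**Lemma B.3.** For a fixed query $\Phi$, the convex oracles for $\Theta$ and $\Theta_0$ give different answers with probability at most $4\eta$.

*Proof.* Let $\zeta_0$ be the answer for $\Theta_0$. The sets

$$\{\zeta:\Phi(\zeta)<\Phi(\zeta_0)\}\qquad\text{and}\qquad\{\zeta:\Phi(\zeta)\le\Phi(\zeta_0),\ \|\zeta\|_2<\|\zeta_0\|_2\}$$

are convex and disjoint from $\Theta_0^2$. By Lemma B.2, with probability at least $1-4\eta$ neither meets $\Theta^2$. Then $\zeta_0\in\Theta^2$ is a least-norm minimizer of $\Phi$ over $\Theta^2$. That point is unique, because the minimizers form a compact convex set. ∎

**Regret Analysis.** Fix the learner's random seed and let $K'=\min\{K,\lfloor A/4\rfloor\}$. In the *reference run*, the oracle uses $\Theta_0$ and the environment has $\tau=0$. This run does not depend on $(a^*,y^*)$. In the *true run*, the oracle uses $\Theta$ and the environment is $(e_{a^*},y^*)$. By Proposition 4.1(ii), the two runs coincide until an oracle answer differs or door $a^*$ is used.

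The reference run makes at most $1/(16\eta)$ calls. By Lemma B.3, one of them would be answered differently with probability at most $1/4$. The reference run uses door $a^*$ within $K'$ episodes with probability at most $K'/A\le1/4$.

So, with probability at least $1/2$, the true run avoids door $a^*$ for $K'$ episodes and has regret at least $K'/4$. Averaging over the seed, some fixed $(a^*,y^*)$ achieves this with probability at least $1/2$. ∎

## C Proof of Theorem 4.4

Unique-3SAT is 3SAT restricted to formulas with at most one satisfying assignment. We use two published results.

- A randomized polynomial-time algorithm for Unique-3SAT implies $\mathsf{NP}=\mathsf{RP}$ (Valiant and Vazirani, 1986).
- If Unique-3SAT has randomized algorithms of time $O(2^{\epsilon n})$ for every $\epsilon>0$, then so does 3SAT (Calabro et al., 2008).

Let $\varphi$ be an instance with $n\ge2$ variables. It has at most $8n^3$ distinct clauses. Put $\gamma=1/(9n^3)$, and let $K$ be the least integer with $K^c>9n^{C+3}$. Put $J=\lceil\log_2(3n)\rceil$ and $A=2JK$. All of these quantities are polynomially bounded.

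We maintain a list of at most $JK$ distinct assignments to a prefix of the variables, starting from the empty assignment. Each of $n$ rounds proceeds as follows.

1. Extend each prefix by one bit in both ways. This gives at most $A$ prefixes.
2. Let $\varphi_a$ be $\varphi$ together with unit clauses fixing the $a$-th prefix. Pad to $A$ formulas with copies of $z_1\wedge\neg z_1$.
3. Run the learner $J$ times independently, for $K$ episodes each, on the resulting gated MDP with $\theta=0$.
4. Keep the prefixes whose doors were used. There are at most $JK$ of them.

After the last round, accept if the list contains a satisfying assignment.

At most one $\varphi_a$ is satisfiable. An unsatisfiable $\varphi_a$ has at most $9n^3$ clauses, so $\mathrm{val}_a\le1-\gamma$ at every vertex of the cube. By convexity, the same bound holds on the whole cube. Thus the cube is admissible and the learner's guarantees apply.

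If $\varphi$ is unsatisfiable, we never accept. Suppose it has the solution $y^*$, and that the prefix of $y^*$ has index $a^*$ in the current round. By Proposition 4.1(ii), the probability that a run never uses door $a^*$ is the same under $\theta=0$ and under $\theta=(e_{a^*},y^*)$. Under the latter, this event forces regret $\gamma K>n^CK^{1-c}$. Its probability is therefore at most $1/2$.

The correct prefix is thus lost in a given round with probability at most $2^{-J}\le1/(3n)$, and we accept with probability at least $2/3$. The reduction runs the learner $nJ$ times on inputs of size $\mathrm{poly}(n)$. Both conclusions follow. ∎

## D Proof of Lemma 4.5

Let $\alpha=1/(120T)$. Let $G$ be the set of multiples of $\alpha/T$ in $[0,1]$, so that $|G|=120T^2+1$.

**Covering a Finite Set of Tests.** Fix a finite set $X\subset\mathcal X^\star$. A *record* is a sequence $\nu=((x_1,v_1),\dots,(x_j,v_j))$ in $X\times G$. One regression call finds a model $P_\nu$ minimizing $\sum_i(f_P(x_i)-v_i)^2$. Call $\nu$ *live* if the minimum is at most $\alpha^2$.

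Grow a tree from the empty record. At a node $\nu$, test all $|X||G|$ extensions by one pair $(x,v)$. If every live extension has $|v-f_{P_\nu}(x)|\le4\alpha$, declare $\nu$ a leaf. Otherwise fix one violating live extension $(x_\nu,v_\nu)$. The children of $\nu$ are then all live extensions of the form $(x_\nu,v)$ with $v\in G$. Stop if depth $K$ is reached.

To bound the depth, consider an internal node $\nu$. Let $P'$ be the minimizer for its extension by $(x_\nu,v_\nu)$, and let $g=f_{P_\nu}-f_{P'}$. Both models have loss at most $\alpha^2$ on $\nu$, so $\sum_ig(x_i)^2\le4\alpha^2$. Also $|g(x_\nu)|>4\alpha-\alpha=3\alpha$. With all weights equal to $2\alpha=1/(60T)$, the point $x_\nu$ therefore contributes

$$\min\Big\{1,\frac{D^2}{4\alpha^2}\Big\}\ge\min\Big\{1,\frac{9\alpha^2}{4\alpha^2\cdot2}\Big\}=1$$

to the sum defining the Eluder dimension. Hence the depth is at most $d$, and the tree has at most $2|G|^d$ nodes. Reaching depth $K$ certifies that $d\ge K$. Assume from now on that this does not happen.

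Given $P\in\mathcal P$, descend the tree by always taking the grid point nearest to $f_P(x_\nu)$. The loss of $P$ stays below $T(\alpha/T)^2\le\alpha^2$, so each chosen child is live and we reach a leaf $\nu$. For any $x\in X$, the extension of this leaf by the grid point nearest to $f_P(x)$ is live for the same reason. Thus $|f_P(x)-f_{P_\nu}(x)|\le5\alpha$ on $X$.

Thin the leaf models to a maximal set $\mathcal M$ whose members are pairwise more than $5\alpha$ apart on $X$. Then $|\mathcal M|\le N$, and every $P\in\mathcal P$ is within $10\alpha$ on $X$ of some member of $\mathcal M$.

**Closing the Set of Tests.** Start with $\mathcal U=\emptyset$ and compute $\mathcal M$ for $X=\mathcal S\times\mathcal A\times\mathcal U$. If some $V\in\mathcal V(\mathcal M)$ is more than $5\alpha$ from every member of $\mathcal U$ in sup-norm, add it to $\mathcal U$ and repeat. At termination, the approximation error on $\mathcal V(\mathcal M)$ is at most $10\alpha+2\cdot5\alpha=\varepsilon$, as required.

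It remains to count the rounds. The Bellman equations give

$$\|V_h^P-V_h^{P'}\|_\infty\le\|(P-P')V_{h+1}^P\|_\infty+\|V_{h+1}^P-V_{h+1}^{P'}\|_\infty.\tag{2}$$

If $P$ and $P'$ lie in one ball of the $\alpha/T^2$-cover of $\mathcal F^\star$, their value functions therefore differ by at most $2H\alpha/T^2$. For $m\le M$, the $2^m$-th powers differ by at most $2T\cdot2H\alpha/T^2\le4\alpha$. So $\mathcal U$ receives at most one function for each ball, step $h$ and level $m$. This gives $|\mathcal U|\le(H+1)(M+1)N$.

There are at most $|\mathcal U|+1$ rounds. Each uses at most $2|G|^d(|\mathcal S||\mathcal A||\mathcal U||G|+1)$ calls, which proves the bound. ∎

## E Proof of Theorem 4.6

If $d\ge K$, the regret bound is trivial. Otherwise let $P^\circ\in\mathcal M$ approximate $\mathbb P$ as in Lemma 4.5. Write $f_*=f_{\mathbb P}$, $f_\circ=f_{P^\circ}$, $v_{t,m}=[\mathbb VW_t^{2^m}](s_t,a_t)$ and $\Gamma=145\iota d$. We apply Lemma F.2 a total of $|\mathcal M|M+9$ times. All the resulting inequalities hold together with probability at least $1-\delta$.

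### E.1 High Probability Events and Optimism

A variance is a second moment minus a squared first moment. Comparing each $P\in\mathcal B_t$ with $P^\circ$, and $P^\circ$ with $\mathbb P$, shows that whenever $P^\circ\in\mathcal B_t$,

$$v_{t,m}\le\sigma_{t,m}^2\le v_{t,m}+b_{t,m+1}+3b_{t,m}+1/T\qquad(m<M).\tag{3}$$

Fix $P\in\mathcal M$ and $m<M$, and let $\Delta_u=(f_P-f_\circ)(x_{u,m})$. Consider the martingale differences

$$Z_u=\mathbf 1\{P,P^\circ\in\mathcal B_u\}\,\Delta_u\big(W_u^{2^m}(s_u')-f_*(x_{u,m})\big)/\sigma_{u,m}^2.$$

When the indicator is $1$, we have $|\Delta_u|\le b_{u,m}\le\sigma_{u,m}^2$. So $|Z_u|\le1$, and by (3) its conditional variance is at most $\Delta_u^2/\sigma_{u,m}^2$. Expand the squares in $L_{t,m}$ and apply Lemma F.2 with $\eta=1/4$. For $P,P^\circ\in\mathcal B_t$, this gives

$$L_{t,m}(P)-L_{t,m}(P^\circ)\ge\sum_{u\le t}\frac{\Delta_u^2}{\sigma_{u,m}^2}-2\sum_{u\le t}Z_u-2T\varepsilon\ge\frac12\sum_{u\le t}\frac{\Delta_u^2}{\sigma_{u,m}^2}-9\iota.$$

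By induction, $P^\circ$ is never removed, and

$$\sum_{u<t}\frac{(f_P-f_\circ)(x_{u,m})^2}{\sigma_{u,m}^2}\le36\iota\qquad\text{for all }P\in\mathcal B_t,\ m<M.\tag{4}$$

By (2), $\|V_1^{P^\circ}-V_1^*\|_\infty\le H\varepsilon$. Hence $V_1^{P_k}(s_1^k)\ge V_1^*(s_1^k)-H\varepsilon$.

### E.2 Higher Order Expansion

Let $D_{t,m}$ be the uncertainty for $\mathcal F^\star$ along the level-$m$ sequence, and let $\omega_{t,m}=\min\{1,D_{t,m}^2/\sigma_{t,m}^2\}$. Then $\sum_t\omega_{t,m}\le d$. By (4) and the triangle inequality, $b_{t,m}^2\le145\iota D_{t,m}^2$. Since also $b_{t,m}^2\le\sigma_{t,m}^2$,

$$b_{t,m}^2\le145\iota\,\omega_{t,m}\sigma_{t,m}^2\qquad(m<M).\tag{5}$$

For $t=(k,h)$, let $I_t=\mathbf 1\{\sum_{j\le h}\omega_{(k,j),0}<1\}$. This indicator is determined before $s_t'$ is drawn, and it is nonincreasing within an episode. Call an episode *truncated* if some $I_t$ in it vanishes. At most $d$ episodes are truncated.

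Suppose $I_t=1$, and let $g=f_{P_k}-f_\circ$ and $n_u=1+\sum_{u'<u}g(x_{u',0})^2/\sigma_{u',0}^2$. By (4), $n_{(k,1)}\le37\iota$. For each step $u\le t$ of episode $k$, we have $\omega_{u,0}<1$, so $g(x_{u,0})^2/\sigma_{u,0}^2\le\omega_{u,0}n_u$. Thus $n_{u+1}\le(1+\omega_{u,0})n_u$. It follows that $n_t\le37e\iota$ and

$$(f_{P_k}-f_\circ)(x_{t,0})^2\le145\iota\,\omega_{t,0}\sigma_{t,0}^2.\tag{6}$$

Define

$$S=\sum_tI_tv_{t,0},\qquad R_m=\sum_tI_tb_{t,m},\qquad R=\max_{0\le m\le M}2^{-m}R_m,\qquad E=\sum_tI_t|(f_{P_k}-f_*)(x_{t,0})|.$$

The map $x\mapsto x^{2^m}$ is $2^m$-Lipschitz on $[0,1]$, so $v_{t,m}\le4^mv_{t,0}$. By (3), for $m<M$,

$$\sum_tI_t\sigma_{t,m}^2\le4^m(S+5R+1).$$

Cauchy–Schwarz and (5) now give $2^{-m}R_m\le\sqrt{\Gamma(S+5R+1)}$ for $m<M$. The same holds for $m=M$, because $R_M\le T\le2^M$. Therefore $R=O(\sqrt{\Gamma S}+\Gamma)$. Cauchy–Schwarz and (6) then give

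$$E\le\sqrt{\Gamma(S+5R+1)}+T\varepsilon=O\big(\sqrt{\Gamma S}+\Gamma\big).\tag{7}$$

### E.3 Regret Analysis

Let $U_{k,h}:\mathcal S\to[-1,1]$ be functions determined at the start of episode $k$, with $U_{k,H+1}=0$. Define

$$\rho_t=U_{k,h}(s_t)-[\mathbb PU_{k,h+1}](s_t,a_t),\qquad\mathsf V(U)=\sum_tI_t[\mathbb VU_{k,h+1}](s_t,a_t),\qquad\Sigma(U)=\sum_kU_{k,1}(s_1^k).$$

**Lemma E.1.** With probability at least $1-3e^{-\iota}$,

$$\mathsf V(U)\le4\sum_tI_t|\rho_t|+2d+16\iota,\qquad\Big|\Sigma(U)-\sum_tI_t\rho_t\Big|\le\frac{\mathsf V(U)}8+d+8\iota.$$

If all $\rho_t\ge0$, these imply $\mathsf V(U)\le8\Sigma(U)+12d+96\iota$.

*Proof.* Suppressing $k$ and $(s_t,a_t)$, write

$$\mathbb VU_{h+1}=\big[\mathbb PU_{h+1}^2-U_{h+1}^2(s_t')\big]+\big[U_{h+1}^2(s_t')-U_h^2(s_t)\big]+\big[U_h^2(s_t)-(\mathbb PU_{h+1})^2\big].$$

Multiply by $I_t$ and sum over $t$. The first bracket is a martingale difference bounded by $1$, with conditional variance at most $4\mathbb VU_{h+1}$. By Lemma F.2 with $\eta=1/8$, its sum is at most $\mathsf V(U)/2+8\iota$. The second bracket telescopes to at most $1$ in a truncated episode and at most $0$ otherwise. The third is at most $2|\rho_t|$. This proves the first inequality.

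For the second inequality, telescope

$$U_h(s_t)-U_{h+1}(s_t')=\rho_t+\big[\mathbb PU_{h+1}-U_{h+1}(s_t')\big].$$

Each truncated episode leaves a boundary term of absolute value at most $1$. Apply Lemma F.2 with $\eta=1/8$ to both signs of the bracket. The last claim follows by substituting the second inequality into the first. ∎

We apply Lemma E.1 three times.

1. Take $U=V^{P_k}-V^{\pi^k}$. Then $\rho_t=(f_{P_k}-f_*)(x_{t,0})$, so $\mathsf V(U)$ and $|\Sigma(U)|$ are $O(E+\Gamma)$. By optimism,
$$\mathrm{Regret}(K)\le\Sigma(U)+T\varepsilon=O(E+\Gamma).\tag{8}$$
2. Take $U'=V^*-V^{\pi^k}$. Then $\rho_t$ is the suboptimality gap of $a_t$, which is nonnegative, and $\Sigma(U')=\mathrm{Regret}(K)$. By (8), $\mathsf V(U')=O(E+\Gamma)$.
3. Take $V^*$ itself. Its residuals are nonnegative because the rewards are. So $\mathsf V(V^*)\le8\sum_kV_1^*(s_1^k)+O(\Gamma)$. Also $\mathsf V(V^*)\le Q_0$ by definition. Hence $\mathsf V(V^*)=O(\mathcal Q+\Gamma)$.

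Since $V^{P_k}=V^*+U-U'$, we obtain

$$S\le3\big(\mathsf V(V^*)+\mathsf V(U)+\mathsf V(U')\big)=O(\mathcal Q+E+\Gamma).$$

Substituting this into (7) and solving for $E$ gives $E=O(\sqrt{\Gamma\mathcal Q}+\Gamma)$. The theorem follows from (8) and $\iota\le\bar\iota$. ∎

## F Auxiliary Lemmas

**Lemma F.1** (Abbasi-Yadkori et al., 2011, Lemma 11)**.** Let $x_1,\dots,x_T\in\mathbb R^p$ satisfy $\|x_t\|_2\le L$, let $\lambda>0$, and let $\Sigma_t=\lambda I+\sum_{u\le t}x_ux_u^\top$. Then

$$\sum_{t=1}^T\min\{1,x_t^\top\Sigma_{t-1}^{-1}x_t\}\le2p\log\Big(1+\frac{TL^2}{p\lambda}\Big).$$

**Lemma F.2 (Freedman's inequality).** Let $Z_t$ be martingale differences with conditional variances $q_t$, and let $\eta>0$ satisfy $\eta|Z_t|\le1$ for all $t$. With probability at least $1-e^{-\iota}$, for all $t$,

$$\sum_{u\le t}Z_u\le\eta\sum_{u\le t}q_u+\iota/\eta.$$

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp(\eta\sum_{u\le t}Z_u-\eta^2\sum_{u\le t}q_u)$ is a nonnegative supermartingale. Apply Ville's maximal inequality. ∎
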